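\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\fw}{X\leadsto Y}
\newcommand{\bw}{Y\leadsto X}

\begin{document}
\title{Forward and reverse R\'enyi capacities on abstract alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lapidoth-Pfister capacity and the reverse Sibson and Augustin-Csisz\'ar capacities are compared with the R\'enyi radius for channels between Polish spaces. For orders $1<\alpha<\infty$ and finite radius, we give a single-letter formula for the regularized reverse Augustin-Csisz\'ar capacity. It equals the radius exactly when the R\'enyi center is a total variation limit of output distributions. For $0<\alpha<1$, we order all the capacities and identify the Lapidoth-Pfister capacity as a radius with a randomized center. The latter agrees with the R\'enyi radius for every channel if and only if $\alpha\geq 1/2$.
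\end{abstract}

\section{Introduction}

The Shannon capacity of a channel is both a maximal mutual information and the radius of the smallest relative entropy ball containing the conditional output distributions. Replacing relative entropy by R\'enyi divergence deforms both descriptions. The resulting quantities govern error exponents, cutoff rates and tests of independence (see, e.g., \cite{Gal65,Csi95,TH18}), and their general theory has been developed in \cite{EH14,Ver15,Nak19a,Nak19b}.

The radius has one natural deformation, the R\'enyi radius $S_\alpha$, whereas mutual information has several. Those of Sibson \cite{Sib69} and of Augustin and Csisz\'ar \cite{Aug78,Csi95}, denoted $I_\alpha$ and $K_\alpha$, are asymmetric. Each therefore yields a forward capacity and a reverse capacity. The information $J_\alpha$ studied by Lapidoth and Pfister \cite{LP19} (see also \cite{TH18}) is symmetric and yields a fifth capacity. Csisz\'ar \cite{Csi95} identified both forward capacities with $S_\alpha$ on finite alphabets, and Nakibo\u{g}lu \cite{Nak19a,Nak19b} did so in general. Building on this, Aishwarya and Madiman \cite{AM20} proved that for $\alpha\geq1$,
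\begin{equation}\label{eq:AM}
\C^{\bw}_{K,\alpha}\leq \C^{\fw}_{I,\alpha}=\C_{J,\alpha}=\C^{\fw}_{K,\alpha}=S_\alpha\leq \C^{\bw}_{I,\alpha}.
\end{equation}
They report that, by an example of Pfister, both inequalities can be strict. They also obtained $\C_{J,\alpha}=S_\alpha$ for $1/2\le\alpha<1$ when the alphabets are finite. Later work includes algorithms for $\C_{J,\alpha}$ with $\alpha>1$ \cite{KKY24}, and superadditivity of a channel quantity related to its limit at order zero \cite{SGB26}. We know of no sharper comparison of the five capacities than that of \cite{AM20}.

Our first aim is to turn the left inequality in \eqref{eq:AM} into an identity. For $1<\alpha<\infty$ and a channel $W$ of finite radius, we prove that
\[
\lim_{n\to\infty}\frac1n\,\C^{\bw}_{K,\alpha}(W^n)
=\sup_{\pi,P}\Big[I^{\fw}_\alpha(\pi,W)-\frac{\alpha}{\alpha-1}D(PW\Vert q_\pi)\Big],
\]
where $\pi$ and $P$ are single-letter inputs, $PW$ is the output distribution of $P$, and $q_\pi$ is the R\'enyi mean of $\pi$. On finite alphabets this leads to a simple description of the equality cases. The left inequality is an equality exactly when the R\'enyi center is the output of a Sibson-optimal input. It becomes an equality after regularization exactly when the center is the output of some input.

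Our second aim is to extend \eqref{eq:AM} to all orders in $(0,1)$ on Polish alphabets. We show that the right inequality persists and the left one is reversed. We remove the finiteness assumption from the identity $\C_{J,\alpha}=S_\alpha$ for $\alpha\geq1/2$. Below $1/2$, where that identity can fail, we find the formula that replaces it and deduce that $\C_{J,\alpha}$ is still additive.

The paper is arranged as follows. Section \ref{sec:def} fixes the definitions, and Section \ref{sec:div} collects the known formulas that we need. Section \ref{sec:two} studies the functional of two inputs displayed above. Section \ref{sec:mixed} proves a minimax identity and a fixed point result for orders below one. Section \ref{sec:cap} derives the main results, Theorems \ref{thm:above}, \ref{thm:equal} and \ref{thm:below}, and discusses their sharpness.

\section{Definition of the capacities}\label{sec:def}

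Let $S$ and $T$ be Polish spaces, and let $W=(W_x)_{x\in S}$ be a channel, that is, a probability kernel from $S$ to $T$. We write $\Prob(S)$ for the Borel probability measures on $S$, and $\Prob_f(S)$ for the finitely supported ones. An input $P\in\Prob(S)$ determines the joint law $P\otimes W$ of $(X,Y)$, the law $PW$ of $Y$, and the conditional laws $P_y$ of $X$ given $Y=y$. Densities of kernels are always chosen jointly measurable. Product channels are written $W_1\times W_2$ and $W^n$. Logarithms are natural, and for $\alpha\neq1$ we put
\[
\beta=\frac{\alpha}{\alpha-1}.
\]

If probability measures $\sigma,\nu$ have densities $s,t$ with respect to $\lambda$, their R\'enyi divergence is
\[
D_\alpha(\sigma\Vert\nu)=\frac1{\alpha-1}\log\int_{\{s>0\}} s^\alpha t^{1-\alpha}\d\lambda .
\]
As usual, $D_1=D$ is relative entropy and $D_\infty$ is the limit as $\alpha\to\infty$. The divergence is nonnegative, additive on products and nondecreasing in $\alpha$, and $(1-\alpha)D_\alpha(\sigma\Vert\nu)=\alpha D_{1-\alpha}(\nu\Vert\sigma)$ for $0<\alpha<1$; see \cite{EH14}.

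\begin{Definition}
Let $0<\alpha<\infty$. With $\mu$ ranging over $\Prob(S)$ and $\nu$ over $\Prob(T)$, set
\begin{align*}
I^{\fw}_\alpha(P,W)&=\inf_\nu D_\alpha(P\otimes W\Vert P\otimes\nu), &
K^{\fw}_\alpha(P,W)&=\inf_\nu\int D_\alpha(W_x\Vert\nu)\d P(x),\\
I^{\bw}_\alpha(P,W)&=\inf_\mu D_\alpha(P\otimes W\Vert \mu\otimes PW), &
K^{\bw}_\alpha(P,W)&=\inf_\mu\int D_\alpha(P_y\Vert\mu)\d PW(y),
\end{align*}
and $J_\alpha(P,W)=\inf_{\mu,\nu}D_\alpha(P\otimes W\Vert\mu\otimes\nu)$. The capacities in \eqref{eq:AM} are the suprema of these quantities over $P\in\Prob(S)$.
\end{Definition}

At order $1$, all five informations equal the Shannon information $I(X;Y)$.

\begin{Definition}
For $0<\alpha\le\infty$, the R\'enyi radius is $S_\alpha(W)=\inf_{\nu\in\Prob(T)}\sup_{x}D_\alpha(W_x\Vert\nu)$.
\end{Definition}

\begin{Theorem}[Nakibo\u{g}lu \cite{Nak19a,Nak19b}]\label{thm:nak}
For $0<\alpha<\infty$ we have $\C^{\fw}_{I,\alpha}(W)=\C^{\fw}_{K,\alpha}(W)=S_\alpha(W)$, and finitely supported inputs suffice in both suprema. If $S_\alpha(W)<\infty$, the infimum defining it is attained at a unique measure $q_\alpha$, called the R\'enyi center.
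\end{Theorem}

It follows that $S_\alpha(W)$ is the supremum of $S_\alpha(W|_E)$ over restrictions to finite input sets $E\subseteq S$. Using product inputs and product measures $\nu$, one also gets $S_\alpha(W^n)=nS_\alpha(W)$.

\section{Formulas in terms of R\'enyi divergence}\label{sec:div}

The results of this section are known, or are direct variants of known results. We include the short proofs because the measures $W_x$ need not have a common dominating measure. The first is a form of Sibson's identity; compare \cite[Theorem 1]{AM20}.

\begin{Proposition}\label{prop:sib}
For $\alpha\in(0,1)\cup(1,\infty)$ and $\nu\in\Prob(T)$,
\[
\inf_\mu D_\alpha(P\otimes W\Vert\mu\otimes\nu)=\beta\log\int e^{D_\alpha(W_x\Vert\nu)/\beta}\d P(x).
\]
\end{Proposition}

\begin{proof}
Let $u$ be the density with respect to $P$ of the absolutely continuous part of $\mu$, so that $\int u\d P\le1$. Put $H(x)=e^{(\alpha-1)D_\alpha(W_x\Vert\nu)}$. Integrating first in $y$ gives
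\begin{equation}\label{eq:disint}
D_\alpha(P\otimes W\Vert\mu\otimes\nu)=\frac1{\alpha-1}\log\int u^{1-\alpha}H\d P .
\end{equation}
By H\"older's inequality, the integral is at most $(\int H^{1/\alpha}\d P)^\alpha$ if $\alpha<1$, and at least this number if $\alpha>1$. Equality holds when $u$ is the probability density proportional to $H^{1/\alpha}$. If $H^{1/\alpha}$ cannot be normalized, the same inequality shows that both sides of the assertion are $+\infty$.
\end{proof}

Exchanging $X$ and $Y$ in Proposition \ref{prop:sib} and in \eqref{eq:disint}, we obtain
\begin{align}
I^{\fw}_\alpha(P,W)&=\beta\log\int e^{D_\alpha(P_y\Vert P)/\beta}\d PW(y),\label{eq:fwpost}\\
D_\alpha(P\otimes W\Vert\mu\otimes PW)&=\frac1{\alpha-1}\log\int e^{(\alpha-1)D_\alpha(P_y\Vert\mu)}\d PW(y).\label{eq:bwpost}
\end{align}

Part (1) of the next proposition goes back to Csisz\'ar \cite{Csi95}. Part (2) is the mutual information form of a comparison of conditional entropies due to Tomamichel, Berta and Hayashi \cite{TBH14}.

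\begin{Proposition}\label{prop:point}
For every input $P$, the following hold.
\begin{enumerate}
\item If $\alpha<1$, then $I^{\bw}_\alpha\le K^{\bw}_\alpha\le I(X;Y)$. If $\alpha>1$, then $K^{\bw}_\alpha\geq I(X;Y)$.
\item If $0<\alpha\le2$, then $I^{\bw}_\alpha(P,W)\le S_{1/(2-\alpha)}(W)$, where $1/0=\infty$.
\end{enumerate}
\end{Proposition}

\begin{proof}
The first inequality in (1) is Jensen's inequality applied to \eqref{eq:bwpost}. The other two follow from monotonicity in the order.

Part (2) is clear for $\alpha=1$. For any other $\alpha<2$, let $\gamma=1/(2-\alpha)$. Then $\gamma\geq\alpha$ and $(\gamma-1)/\gamma=\alpha-1$. Comparing \eqref{eq:bwpost} at $\mu=P$ with \eqref{eq:fwpost} at order $\gamma$ gives
\[
I^{\bw}_\alpha(P,W)\le D_\alpha(P\otimes W\Vert P\otimes PW)\le I^{\fw}_\gamma(P,W)\le S_\gamma(W).
\]
Letting $\alpha\uparrow2$ and using Fatou's lemma gives $D_2(P\otimes W\Vert P\otimes PW)\le S_\infty(W)$, which covers the remaining case.
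\end{proof}

\section{A functional of two inputs}\label{sec:two}

Throughout this section, $1<\alpha<\infty$ and all channels have finite radius of order $\alpha$.

\subsection{Definition and an upper bound}

Fix $\eta\in\Prob(T)$ with $\sup_xD_\alpha(W_x\Vert\eta)<\infty$, and let $w(x,\cdot)$ be the density of $W_x$ with respect to $\eta$. For $\pi\in\Prob(S)$, put
\[
g_\pi(y)=\int w(x,y)\d\pi(x),\qquad m_\pi(y)=\int w(x,y)^\alpha\d\pi(x),\qquad Z_\pi=\int m_\pi^{1/\alpha}\d\eta .
\]
The function $m_\pi$ is $\eta$-integrable and $m_\pi\geq g_\pi^\alpha$, so $1\le Z_\pi<\infty$. The R\'enyi mean $q_\pi$ is the probability measure with density $m_\pi^{1/\alpha}/Z_\pi$. It does not depend on $\eta$.

Since $P_y$ has density $w(\cdot,y)/g_P(y)$ with respect to $P$,
\begin{equation}\label{eq:post}
D_\alpha(P_y\Vert P)=\frac1{\alpha-1}\log\frac{m_P(y)}{g_P(y)^\alpha}.
\end{equation}
In particular, \eqref{eq:fwpost} gives the familiar formula $I^{\fw}_\alpha(\pi,W)=\beta\log Z_\pi$.

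\begin{Definition}
For $\pi,P\in\Prob(S)$, let
\[
\Gamma(\pi,P)=I^{\fw}_\alpha(\pi,W)-\beta D(PW\Vert q_\pi),\qquad
A_\alpha(W)=\sup_{\pi,P}\Gamma(\pi,P).
\]
\end{Definition}

Writing out the relative entropy, we find
\begin{equation}\label{eq:Gamma}
\Gamma(\pi,P)=\frac1{\alpha-1}\int\log\frac{m_\pi}{g_P^\alpha}\d PW .
\end{equation}
The integral may be $-\infty$. Its positive part is finite because $\int (m_\pi^{1/\alpha}/g_P)\d PW\le Z_\pi$.

\begin{Proposition}\label{prop:upper}
For every input $P$, we have $K^{\bw}_\alpha(P,W)\le\Gamma(P,P)\le A_\alpha(W)\le S_\alpha(W)$.
\end{Proposition}

\begin{proof}
For the first inequality, take $\mu=P$ and use \eqref{eq:post} and \eqref{eq:Gamma}. The last follows from Theorem \ref{thm:nak}, since $\beta>0$.
\end{proof}

\subsection{A chain rule}

Conditioning on one output letter updates the two arguments of $\Gamma$ in different ways. This is the reason for letting them vary independently.

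\begin{Proposition}\label{prop:add}
$A_\alpha(W_1\times W_2)=A_\alpha(W_1)+A_\alpha(W_2)$.
\end{Proposition}

\begin{proof}
We use the product of the two reference measures. By \eqref{eq:Gamma}, $\Gamma$ is additive on product inputs, which proves ``$\geq$''.

For the converse, let $\pi$ and $P$ be inputs to $W_1\times W_2$ with $\Gamma(\pi,P)>-\infty$, and let $\pi_1$ and $P_1$ be their first marginals. If $m_{\pi_1}(y_1)=0$, then $m_\pi(y_1,\cdot)=0$. Hence $m_{\pi_1}$, like $g_{P_1}$, is positive and finite $P_1W_1$-almost everywhere. For such $y_1$, let $\pi^{y_1}$ and $P^{y_1}$ be the second marginals of the probability measures
\[
\frac{w_1(x_1,y_1)^\alpha}{m_{\pi_1}(y_1)}\d\pi(x_1,x_2)
\qquad\text{and}\qquad
\frac{w_1(x_1,y_1)}{g_{P_1}(y_1)}\d P(x_1,x_2).
\]
Then
\[
m_\pi(y_1,y_2)=m_{\pi_1}(y_1)\,m_{\pi^{y_1}}(y_2),\qquad
g_P(y_1,y_2)=g_{P_1}(y_1)\,g_{P^{y_1}}(y_2).
\]
The second identity says that, under the input $P$, the law of $Y_2$ given $Y_1=y_1$ is $P^{y_1}W_2$. Fubini's theorem applies to \eqref{eq:Gamma} because the positive part is integrable, and it gives
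\[
\Gamma(\pi,P)=\Gamma(\pi_1,P_1)+\int\Gamma(\pi^{y_1},P^{y_1})\d P_1W_1(y_1)\le A_\alpha(W_1)+A_\alpha(W_2).\qedhere
\]
\end{proof}

\subsection{Sensitivity to a small component of the input}

Let $\pi$ and $P_0$ be inputs with $\Gamma(\pi,P_0)>-\infty$, and put $Q=P_0W$. Then $0<m_\pi<\infty$ $Q$-almost everywhere, so we may define probability measures on $S$ by
\begin{equation}\label{eq:tilt}
\mathrm{d}R_y(x)=\frac{w(x,y)^\alpha}{m_\pi(y)}\d\pi(x),\qquad \pi'=\int R_y\d Q(y).
\end{equation}
Tilted kernels of this kind are standard in the study of Augustin information (see \cite{Nak19b,KKY24}). The next bound shows that if the input contains $\pi'$ with weight $\varepsilon$, then the value $\Gamma(\pi,P_0)$ is reached along $Q$, up to a loss logarithmic in $\varepsilon$.

\begin{Proposition}\label{prop:lower}
Let $0<\varepsilon\le1$, and let $P$ be an input with $P\geq\varepsilon\pi'$ and $Q\ll PW$. Then for every $\mu\in\Prob(S)$,
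\[
\int D_\alpha(P_y\Vert\mu)\d Q(y)\geq\Gamma(\pi,P_0)+\beta\log\varepsilon .
\]
\end{Proposition}

\begin{proof}
Let $\rho=\mathrm{d}\pi'/\mathrm{d}\pi$, and let $u$ be the density with respect to $P$ of the absolutely continuous part of $\mu$. Set $h=u^{1/\beta}\rho^{-1/\alpha}$. This function is defined $\pi'$-almost everywhere, and hence $R_y$-almost everywhere for $Q$-almost every $y$. Since $1/\alpha+1/\beta=1$ and $\pi'\le P/\varepsilon$, H\"older's inequality gives
\begin{equation}\label{eq:h}
\int h\d\pi'\le\Big(\int u\d\pi'\Big)^{1/\beta}\Big(\int\rho^{-1}\d\pi'\Big)^{1/\alpha}\le\varepsilon^{-1/\beta}.
\end{equation}
For $Q$-almost every $y$, the bound $P\geq\varepsilon\rho\pi$ and Jensen's inequality give
\[
e^{(\alpha-1)D_\alpha(P_y\Vert\mu)}
=\int\frac{w(x,y)^\alpha}{g_P(y)^\alpha}\,u(x)^{1-\alpha}\d P(x)
\geq\frac{\varepsilon\, m_\pi(y)}{g_P(y)^\alpha}\int h^{-\alpha}\d R_y
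\geq\frac{\varepsilon\, m_\pi(y)}{g_P(y)^\alpha}\Big(\int h\d R_y\Big)^{-\alpha},
\]
with the convention $0\cdot\infty=0$ in the first integral. Taking logarithms,
\[
(\alpha-1)D_\alpha(P_y\Vert\mu)\geq\log\varepsilon+\log\frac{m_\pi(y)}{g_{P_0}(y)^\alpha}
+\alpha\log\frac{g_{P_0}(y)}{g_P(y)}-\alpha\log\int h\d R_y .
\]
Now integrate against $Q$. The second term on the right gives $(\alpha-1)\Gamma(\pi,P_0)$, and the third gives $\alpha D(Q\Vert PW)\geq0$. By Jensen's inequality and \eqref{eq:h}, the fourth gives at least $-\alpha\log\int h\d\pi'\geq(\alpha-1)\log\varepsilon$. Each term has an integrable negative part, so these bounds may be added. Dividing by $\alpha-1$ finishes the proof.
\end{proof}

\section{Randomized centers and equalizing inputs}\label{sec:mixed}

In this section $0<\alpha<1$, so $\beta<0$, and the radius may be infinite. Put
\[
k(x,\nu)=e^{D_\alpha(W_x\Vert\nu)/\beta}\in[0,1].
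\]
We write $k(P,\nu)$, $k(x,\Pi)$ and $k(P,\Pi)$ for its averages under an input $P$ and under a distribution $\Pi\in\Prob_f(\Prob(T))$. By Proposition \ref{prop:sib},
\begin{equation}\label{eq:Jk}
J_\alpha(P,W)=\beta\log\sup_\nu k(P,\nu),\qquad I^{\bw}_\alpha(P,W)=\beta\log k(P,PW).
\end{equation}

\subsection{A minimax identity}

\begin{Definition}
The mixed radius of $W$ is
\[
\overline S_\alpha(W)=\inf_{\Pi\in\Prob_f(\Prob(T))}\ \sup_{x\in S}\ \beta\log\int e^{D_\alpha(W_x\Vert\nu)/\beta}\d\Pi(\nu).
\]
\end{Definition}

Restricting $\Pi$ to point masses shows that $\overline S_\alpha\le S_\alpha$.

The finite alphabet argument of \cite{AM20} applies the minimax theorem to $k$. It uses compactness of the simplex and concavity in $\nu$, and neither is available here in general. We use instead the double limit method of Grothendieck \cite{Gro52}, whose connection with games is classical \cite{You72}. It applies because $k$ is a function of the pairing between two reflexive spaces.

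\begin{Theorem}\label{thm:minimax}
For $0<\alpha<1$ and every channel $W$,
\[
\C_{J,\alpha}(W)=\sup_{P\in\Prob_f(S)}J_\alpha(P,W)=\overline S_\alpha(W).
\]
\end{Theorem}

\begin{proof}
Let
\[
v^-=\sup_\Pi\inf_xk(x,\Pi),\qquad v^+=\inf_{P\in\Prob_f(S)}\sup_\nu k(P,\nu).
\]
For every $P\in\Prob(S)$ and every $\Pi$, we have $\sup_\nu k(P,\nu)\geq k(P,\Pi)\geq\inf_xk(x,\Pi)$. Hence
\[
\beta\log v^+=\sup_{P\in\Prob_f(S)}J_\alpha(P,W)\le\C_{J,\alpha}(W)\le\beta\log v^-=\overline S_\alpha(W).
\]
It remains to rule out the existence of numbers with $v^-<c_0<c_1<v^+$.

For a bounded payoff, von Neumann's theorem holds with finitely supported mixed strategies as soon as one player has finitely many pure strategies. Indeed, the other player's payoff vectors then form a bounded subset of a Euclidean space, and can be approximated by a finite net. Start with any $P_1\in\Prob_f(S)$. Given $P_1,\dots,P_j$, that theorem gives $\sup_\Pi\min_{i\le j}k(P_i,\Pi)\geq v^+$. Given $\Pi_1,\dots,\Pi_j$, it gives $\inf_{P\in\Prob_f(S)}\max_{l\le j}k(P,\Pi_l)\le v^-$. We can therefore choose $\Pi_1,P_2,\Pi_2,\dots$ in turn, all finitely supported, so that
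\begin{equation}\label{eq:ladder}
k(P_i,\Pi_j)>c_1\quad(i\le j),\qquad k(P_i,\Pi_j)<c_0\quad(i>j).
\end{equation}

Only countably many measures $W_x$ and $\nu$ occur in this construction, so a single $\eta\in\Prob(T)$ dominates them all. Let $\mathcal A$ and $\mathcal B$ be the nonnegative parts of the closed unit balls of $L^{1/\alpha}(\eta)$ and $L^{1/(1-\alpha)}(\eta)$. These spaces are separable and reflexive, so $\mathcal A$ and $\mathcal B$ are compact and metrizable in the weak topologies. Represent $x$ by $a=(\mathrm{d}W_x/\mathrm{d}\eta)^\alpha\in\mathcal A$, and $\nu$ by $b=(\mathrm{d}\nu/\mathrm{d}\eta)^{1-\alpha}\in\mathcal B$. Then $P_i$ and $\Pi_j$ become probability measures on $\mathcal A$ and $\mathcal B$, and the payoff becomes
\[
k(a,b)=\Big(\int ab\d\eta\Big)^{1/\alpha}.
\]
On $\mathcal A\times\mathcal B$ this function is bounded by $1$ and separately continuous, hence Borel. By dominated convergence, integrating it in one variable against a probability measure gives a continuous function of the other variable.

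Along a common subsequence, $P_i$ and $\Pi_i$ converge weakly to probability measures $P_\infty$ and $\Pi_\infty$. Along that subsequence, Fubini's theorem gives
\[
\lim_i\lim_jk(P_i,\Pi_j)=\iint k\d P_\infty\d\Pi_\infty=\lim_j\lim_ik(P_i,\Pi_j).
\]
By \eqref{eq:ladder}, the left side is at least $c_1$ and the right side is at most $c_0$. This is a contradiction.
\end{proof}

\subsection{An equalizing input}

In \cite{AM20}, the right inequality of \eqref{eq:AM} is deduced from $\C_{J,\alpha}=S_\alpha$. That route is closed below order $1/2$. We use instead the map from Nash's proof of the existence of equilibria \cite{Nas51}.

\begin{Proposition}\label{prop:fixed}
For $0<\alpha<1$ and every channel $W$, we have $S_\alpha(W)\le\C^{\bw}_{I,\alpha}(W)$.
\end{Proposition}

\begin{proof}
Let $E\subseteq S$ be finite. For $P\in\Prob(E)$ and $x\in E$, put
\[
c_x(P)=\max\{k(P,PW)-k(x,PW),\,0\},\qquad
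\Phi(P)(x)=\frac{P(x)+c_x(P)}{1+\sum_{x'\in E}c_{x'}(P)} .
\]
By dominated convergence, $\Phi$ is a continuous map of $\Prob(E)$ into itself. Brouwer's theorem gives a fixed point $P$, which satisfies $c_x(P)=P(x)\sum_{x'}c_{x'}(P)$ for all $x\in E$.

Since $k(P,PW)$ is the $P$-average of $k(x,PW)$, some $x$ with $P(x)>0$ has $c_x(P)=0$. Thus all the $c_x(P)$ vanish. As $\beta<0$, \eqref{eq:Jk} now gives
\[
I^{\bw}_\alpha(P,W)\geq\max_{x\in E}D_\alpha(W_x\Vert PW)\geq S_\alpha(W|_E).
\]
Take the supremum over $E$ and use Theorem \ref{thm:nak}.
\end{proof}

\section{Comparison of the capacities}\label{sec:cap}

\subsection{Orders above one}

We can now compute the gap per channel use in the left inequality of \eqref{eq:AM} for long blocks.

\begin{Theorem}\label{thm:above}
Let $1<\alpha<\infty$, and let $W$ be a channel between Polish spaces with $S_\alpha(W)<\infty$. Then
\[
S_1(W)\le\C^{\bw}_{K,\alpha}(W)\le A_\alpha(W)\le S_\alpha(W)\le\C^{\bw}_{I,\alpha}(W),
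\]
and the last quantity is at most $S_{1/(2-\alpha)}(W)$ if $\alpha\le2$. Moreover, for every $n\geq1$,
\begin{equation}\label{eq:block}
(n-1)A_\alpha(W)-\frac{\alpha}{\alpha-1}\log n\ \le\ \C^{\bw}_{K,\alpha}(W^n)\ \le\ nA_\alpha(W).
\end{equation}
In particular, $\frac1n\C^{\bw}_{K,\alpha}(W^n)\to A_\alpha(W)$.
\end{Theorem}

\begin{proof}
The inequality $S_\alpha\le\C^{\bw}_{I,\alpha}$ is part of \eqref{eq:AM}. The other single-letter bounds follow from Propositions \ref{prop:point} and \ref{prop:upper}, together with Theorem \ref{thm:nak} at order $1$. The upper bound in \eqref{eq:block} follows from Proposition \ref{prop:upper} for $W^n$ and Proposition \ref{prop:add}.

The lower bound is trivial for $n=1$, so let $n\geq2$. Fix $\pi$ and $P_0$ with $\Gamma(\pi,P_0)>-\infty$, let $Q=P_0W$, and define $\pi'$ by \eqref{eq:tilt}. For the channel $W^n$ and the pair $(\pi^{\otimes n},P_0^{\otimes n})$, the value of $\Gamma$ is $n\Gamma(\pi,P_0)$, and \eqref{eq:tilt} produces $(\pi')^{\otimes n}$. Consider the input
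\[
P=\Big(1-\frac1n\Big)P_0^{\otimes n}+\frac1n(\pi')^{\otimes n}.
\]
Its output satisfies $PW^n\geq(1-\frac1n)Q^{\otimes n}$. Since divergences are nonnegative, Proposition \ref{prop:lower} with $\varepsilon=1/n$ gives
\[
K^{\bw}_\alpha(P,W^n)\geq\Big(1-\frac1n\Big)\big(n\Gamma(\pi,P_0)-\beta\log n\big)\geq(n-1)\Gamma(\pi,P_0)-\beta\log n .
\]
Take the supremum over $\pi$ and $P_0$.
\end{proof}

\begin{Theorem}\label{thm:equal}
Under the hypotheses of Theorem \ref{thm:above}, let $q_\alpha$ be the R\'enyi center of $W$.
\begin{enumerate}
\item We have $\lim_n\frac1n\C^{\bw}_{K,\alpha}(W^n)=S_\alpha(W)$ if and only if $q_\alpha$ lies in the total variation closure of $\{PW:P\in\Prob(S)\}$.
\item If $S$ and $T$ are finite, then $\C^{\bw}_{K,\alpha}(W)=S_\alpha(W)$ if and only if $q_\alpha=PW$ for an input $P$ with $I^{\fw}_\alpha(P,W)=S_\alpha(W)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
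Take $\eta=q_\alpha$ in Section \ref{sec:two}. For every input $\pi$, the definition of $q_\pi$ gives Sibson's identity in the form
\begin{equation}\label{eq:center}
I^{\fw}_\alpha(\pi,W)+D_\alpha(q_\pi\Vert q_\alpha)=\frac1{\alpha-1}\log\int m_\pi\d q_\alpha\le S_\alpha .
\end{equation}
By Pinsker's inequality, $I^{\fw}_\alpha(\pi_j,W)\to S_\alpha$ therefore implies $q_{\pi_j}\to q_\alpha$ in total variation.

(1) The limit is $A_\alpha$ by Theorem \ref{thm:above}. If $\Gamma(\pi_j,P_j)\to S_\alpha$, then $I^{\fw}_\alpha(\pi_j,W)\to S_\alpha$ and $D(P_jW\Vert q_{\pi_j})\to0$. Hence $P_jW\to q_\alpha$ in total variation.

Conversely, suppose that $P_jW\to q_\alpha$ in total variation, and choose $\pi_j$ with $I^{\fw}_\alpha(\pi_j,W)\to S_\alpha$. Then $g_{P_j}\to1$ and $m_{\pi_j}\to e^{(\alpha-1)S_\alpha}$ in $q_\alpha$-probability. Fix $0<\delta<1$. Since $m_\pi$ is linear in $\pi$ and $m_{P_j}\geq g_{P_j}^\alpha$, formula \eqref{eq:Gamma} gives
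\[
(\alpha-1)\,\Gamma\big((1-\delta)\pi_j+\delta P_j,\,P_j\big)\geq
\log\delta+\int_{\{g_{P_j}>0\}} g_{P_j}\log\Big(1+\frac{(1-\delta)m_{\pi_j}}{\delta\, g_{P_j}^\alpha}\Big)\d q_\alpha .
\]
The integrand is nonnegative, so Fatou's lemma yields
\[
(\alpha-1)A_\alpha\geq\log\big(\delta+(1-\delta)e^{(\alpha-1)S_\alpha}\big).
\]
Letting $\delta\to0$ gives $A_\alpha=S_\alpha$.

(2) On finite alphabets, $I^{\fw}_\alpha(P,W)$ and $q_P$ are continuous in $P$, and $D$ is lower semicontinuous. Thus $\Gamma(P,P)$ attains its maximum. If $\C^{\bw}_{K,\alpha}=S_\alpha$, this maximum is $S_\alpha$ by Proposition \ref{prop:upper}. A maximizer then has $I^{\fw}_\alpha(P,W)=S_\alpha$ and $PW=q_P$, and $q_P=q_\alpha$ by \eqref{eq:center}.

Conversely, let $P$ be as in the statement. By \eqref{eq:center}, $q_P=q_\alpha$, so $\Gamma(P,P)=S_\alpha$ and $m_P=e^{(\alpha-1)S_\alpha}$ almost everywhere. Apply \eqref{eq:tilt} with $\pi=P_0=P$. Then $Q=q_\alpha$, and
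\[
\frac{\mathrm{d}\pi'}{\mathrm{d}P}(x)=e^{(\alpha-1)(D_\alpha(W_x\Vert q_\alpha)-S_\alpha)}\le1 .
\]
Since both are probability measures, $\pi'=P$. Proposition \ref{prop:lower} with $\varepsilon=1$ gives $K^{\bw}_\alpha(P,W)\geq S_\alpha$.
\end{proof}

\begin{Remark}
The two criteria differ, so $\C^{\bw}_{K,\alpha}$ need not be additive. Take $\alpha=2$ and the binary channel with $W_0=(1,0)$ and $W_1=(\frac12,\frac12)$. If $P(1)=p$, then
\[
I^{\fw}_2(P,W)=2\log\big(\sqrt{1-3p/4}+\sqrt{p/4}\big).
\]
The unique maximizer is $p=\frac13$, which gives $S_2=\log\frac43$ and the center $(\frac34,\frac14)$. The output of this maximizer is $(\frac56,\frac16)$, while the center is the output of the uniform input. Therefore
\[
\C^{\bw}_{K,2}(W)<\log\tfrac43=\lim_n\tfrac1n\,\C^{\bw}_{K,2}(W^n).
\]
\end{Remark}

\subsection{Orders below one}

\begin{Theorem}\label{thm:below}
Let $0<\alpha<1$. For every channel between Polish spaces, with infinite values allowed,
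\[
\overline S_\alpha=\C_{J,\alpha}\le\C^{\fw}_{I,\alpha}=\C^{\fw}_{K,\alpha}=S_\alpha\le\C^{\bw}_{I,\alpha}\le\C^{\bw}_{K,\alpha}\le S_1,
\]
and $\C^{\bw}_{I,\alpha}\le S_{1/(2-\alpha)}$. In addition, the following hold.
\begin{enumerate}
\item If $\alpha\geq\frac12$, then $\C_{J,\alpha}=S_\alpha$.
\item If $\alpha<\frac12$, then $\C_{J,\alpha}\geq\frac{\alpha}{1-\alpha}S_{1/2}$, and $\C_{J,\alpha}(W_1\times W_2)=\C_{J,\alpha}(W_1)+\C_{J,\alpha}(W_2)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The assertions before (1) combine Theorems \ref{thm:nak} and \ref{thm:minimax} with Propositions \ref{prop:point} and \ref{prop:fixed}.

(1) Fix $x$ and $\Pi$, and let $\lambda$ dominate $W_x$ and the finitely many atoms of $\Pi$. For $\nu\ll\lambda$,
\[
k(x,\nu)^{\alpha/(1-\alpha)}=\Big(\int\Big(\frac{\mathrm{d}\nu}{\mathrm{d}\lambda}\Big)^{1-\alpha}\Big(\frac{\mathrm{d}W_x}{\mathrm{d}\lambda}\Big)^{\alpha}\d\lambda\Big)^{1/(1-\alpha)} .
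\]
This is concave in $\nu$ by the reverse Minkowski inequality. As $(1-\alpha)/\alpha\le1$, the function $k(x,\cdot)$ is concave as well. Hence $k(x,\Pi)\le k(x,\bar\nu)$ for every $x$, where $\bar\nu=\int\nu\d\Pi(\nu)$. Since $\beta<0$, this gives $\overline S_\alpha\geq S_\alpha$.

(2) For $\alpha<\frac12$,
\[
D_\alpha(\sigma\Vert\tau)=\tfrac{\alpha}{1-\alpha}D_{1-\alpha}(\tau\Vert\sigma)\geq\tfrac{\alpha}{1-\alpha}D_{1/2}(\sigma\Vert\tau).
\]
Thus $J_\alpha\geq\frac{\alpha}{1-\alpha}J_{1/2}$, and the lower bound follows from (1).

For a product channel, $k((x_1,x_2),\nu_1\otimes\nu_2)=k(x_1,\nu_1)k(x_2,\nu_2)$. Drawing $\nu_1$ and $\nu_2$ independently shows that $\overline S_\alpha$ is subadditive, and hence so is $\C_{J,\alpha}$.

For superadditivity, it suffices by Theorem \ref{thm:minimax} to show that $J_\alpha$ is superadditive on products of finitely supported inputs $P_1,P_2$. (For finite alphabets, additivity of $J_\alpha$ is in \cite{LP19}.) Put $p=1/\alpha$, $r=1/(1-\alpha)$ and $\eta_i=P_iW_i$. For $x$ in the support of $P_i$, let $w_i(x,\cdot)$ be the channel density with respect to $\eta_i$, and define
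\[
L_i:L^r(\eta_i)\to L^p(P_i),\qquad L_ib(x)=\int w_i(x,y)^\alpha b(y)\d\eta_i(y).
\]
The part of $\nu$ singular to $\eta_i$ does not contribute to $k$, so $\sup_\nu k(P_i,\nu)=\Vert L_i\Vert^p$. The operator for the product input is $L_1\otimes L_2$. Since $r\le p$, Minkowski's integral inequality gives the standard tensorization bound (see \cite{Bec75})
\begin{align*}
\Vert(L_1\otimes L_2)b\Vert_p
&\le\Vert L_1\Vert\,\big\Vert\,\Vert L_2b\Vert_{L^r(\eta_1)}\big\Vert_{L^p(P_2)}\\
&\le\Vert L_1\Vert\,\big\Vert\,\Vert L_2b\Vert_{L^p(P_2)}\big\Vert_{L^r(\eta_1)}
\le\Vert L_1\Vert\,\Vert L_2\Vert\,\Vert b\Vert_r ,
\end{align*}
where $L_2$ acts on the second variable. By \eqref{eq:Jk} and $\beta<0$, this is the required superadditivity.
\end{proof}

\subsection{Sharpness}

\begin{Remark}
Consider the noiseless channel on $N\geq2$ letters, whose radius is $\log N$ at every order. Let $\Pi$ be uniform on the $N$ point masses. Then $k(x,\Pi)=1/N$, so $\overline S_\alpha\le\frac{\alpha}{1-\alpha}\log N$. Hence the lower bound in Theorem \ref{thm:below}(2) is attained, and $\C_{J,\alpha}<S_\alpha$ for every $\alpha<\frac12$. This value can also be read from the formula for $J_\alpha(X;X)$ in \cite{LP19}.
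\end{Remark}

\begin{Remark}
The orders $1$ and $1/(2-\alpha)$ in our bounds on the reverse capacities cannot be improved. Consider the channel on $N\geq2$ letters that transmits its input with probability $\theta\in(0,1)$ and erases it otherwise. Let
\[
\varphi(t)=\frac1t\log(1-\theta+\theta N^t),\qquad\varphi(0)=\theta\log N .
\]
This function is strictly increasing. By symmetry, $S_\gamma=\varphi(1-1/\gamma)$ for $0<\gamma\le\infty$.

For the uniform input, the unerased outputs alone give
\[
K^{\bw}_\alpha\geq\inf_\mu\frac\theta N\sum_x\log\frac1{\mu(x)}=\theta\log N .
\]
For $\alpha>1$, formula \eqref{eq:Gamma} reads $\Gamma(\pi,P)=\theta\big(H(P)-D(P\Vert\pi)/(\alpha-1)\big)$, where $H$ is Shannon entropy. Thus $A_\alpha=S_1<S_\alpha$. By Theorems \ref{thm:above} and \ref{thm:below}, $\C^{\bw}_{K,\alpha}=S_1$ at every order.

Proposition \ref{prop:sib} gives $I^{\bw}_\alpha=\varphi(\alpha-1)$ for the uniform input. Hence $\C^{\bw}_{I,\alpha}=S_{1/(2-\alpha)}$ for $0<\alpha\le2$. For $\alpha>2$, take $\theta=1/N$. Then $S_\infty\le\log2$, while $\varphi(\alpha-1)\geq\frac{\alpha-2}{\alpha-1}\log N$. Above order $2$, therefore, the reverse Sibson capacity can be arbitrarily large while all R\'enyi radii stay bounded.
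\end{Remark}

Finally, the upper bound $\C_{J,\alpha}\le S_\alpha$ is attained by nontrivial channels at every order below $1/2$. For the binary symmetric channel, the transition can be located exactly.

\begin{Proposition}
Let $0<\alpha<\frac12$, and let $W$ be the binary symmetric channel with crossover probability $\delta\in(0,\frac12)$. Then $\C_{J,\alpha}(W)=S_\alpha(W)$ if and only if
\[
\Big(\frac{1-\delta}{\delta}\Big)^{\alpha}\le\frac1{1-2\alpha}.
\]
\end{Proposition}

\begin{proof}
The function $P\mapsto\sup_\nu k(P,\nu)$ is convex and invariant under exchange of the two letters. Hence the uniform input attains $\C_{J,\alpha}$. By uniqueness, the R\'enyi center is the uniform measure $\eta$.

Put $s=((1-\delta)/\delta)^\alpha$ and $\kappa=(s-1)/(s+1)$, and let $Ub=\kappa b+(1-\kappa)\int b\d\eta$. If $\nu$ has density $b^{1/(1-\alpha)}$ with respect to $\eta$, then $k(x,\nu)=e^{S_\alpha/\beta}(Ub(x))^{1/\alpha}$. By \eqref{eq:Jk},
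\[
\C_{J,\alpha}(W)=S_\alpha(W)-\frac1{1-\alpha}\log\Vert U\Vert_{L^{1/(1-\alpha)}(\eta)\to L^{1/\alpha}(\eta)} .
\]
The two-point inequality of Bonami \cite{Bon70} (see also \cite{Bec75}) states that, for $1<r\le p<\infty$, the norm of $U:L^r(\eta)\to L^p(\eta)$ equals $1$ if and only if $\kappa^2\le(r-1)/(p-1)$. Here this condition is $\kappa\le\alpha/(1-\alpha)$, which is equivalent to $s(1-2\alpha)\le1$.
\end{proof}

We have not determined the regularized reverse Sibson capacity, or the regularized reverse Augustin-Csisz\'ar capacity for orders below one. Since R\'enyi radii are additive, the bounds in terms of radii in Theorems \ref{thm:above} and \ref{thm:below} apply to these regularizations as well.

\end{document}
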